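# On the Best Possible Convergence Factors of SOR Multisplitting and SOR-Additive Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real positive definite system $Ax=b$ of order $n$ with unit diagonal, we study how fast a multisplitting method can be if it averages point SOR sweeps with scalar weights and relaxation factors in $[0,2]$. Suppose that its iteration matrix has energy norm at most $q<1$, and put $\alpha=1-\frac1\pi\arccos q$. We prove that, whatever the number of sweeps and their orderings, the $j$-th smallest eigenvalue of $A$ is at least $\frac18(1-q)(j/n)^\alpha$. If all sweeps run forward or backward through the same $c$ colours, $c$ even, we find the exact minimum of the smallest eigenvalue. It lies between $\frac13(1-q)c^{-\alpha}$ and $\frac12(1-q)c^{-\alpha}$, and the SOR-additive method with $\omega=2$ attains it on an explicit circulant matrix. Hence, for even $n$, the general bound on the smallest eigenvalue is sharp within a factor of 4. It also follows that the SOR-additive method solves certain arbitrarily ill-conditioned systems in one step, although SSOR is slow on them for every ordering and every scalar $\omega$. If each sweep may use its own $c$ colours and $n$ is unrestricted, then for fixed $q\in(0,1)$ the order $c^{-\alpha}$ drops to $c^{-1}$.

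**Key words and phrases:** multisplitting methods, SOR-additive method, multicolour orderings, $m$-step additive preconditioners, lower bounds.

**AMS (MOS) Subject Classifications:** 65F10, 15A42.

## 1 Introduction

We are concerned with the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n,n}$ is symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The methods below are unaffected by diagonal scaling, so we take $\operatorname{diag}(A)=I$. For a general diagonal $D$, the $\lambda_j$ are to be read as the eigenvalues of $D^{-1}A$.

An ordering of the unknowns determines a decomposition $A=I-L-L^T$, with $L$ strictly lower triangular in that ordering. An SOR sweep replaces $x$ by $x+C(b-Ax)$, where

$$C=(I-\Omega L)^{-1}\Omega,\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n),\qquad 0\le\omega_i\le2. \tag{1.2}$$

The sweep with the same $\Omega$ and the reverse ordering has matrix $C^T$. Take any sweeps $C_k$, $k=1(1)p$, each with its own ordering and its own $\Omega_k$, and weights $a_k\ge0$ with sum 1. The multisplitting method [7]

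$$x^{(m+1)}=Hx^{(m)}+\sum_{k=1}^p a_kC_kb,\qquad H=I-\sum_{k=1}^p a_kC_kA, \tag{1.3}$$

will be called an *SOR multisplitting*. We admit the endpoints $\omega_i=0,2$ so that extrema are attained. By continuity, moving the factors into $(0,2)$ changes our examples by arbitrarily little.

We measure speed by the energy norm $\|H\|_A=\|A^{1/2}HA^{-1/2}\|_2$. The multisplitting is *symmetric* if each sweep is accompanied by its reverse with the same weight. In that case $\|H\|_A$ equals the spectral radius $\rho(H)$.

A *$c$-colouring* of $A$ is a partition of the unknowns into $c$ ordered classes, possibly empty, such that distinct unknowns of one class are not coupled. A sweep is *forward* or *backward* if it visits the classes in the given or in the reverse order. Every ordering defines an $n$-colouring, and the 2-cyclic form is a 2-colouring.

The *SOR-additive method* of [1] is the mean of a forward and a backward sweep with $\Omega=\omega I$; a related method appears in [12]. In [6], Hadjidimos and Yeyios prove convergence for any number of forward and backward sweeps with different diagonals (Thm 2.5) and construct $m$-step additive preconditioners from symmetric multisplittings (Thm 3.4). They also optimize $\omega$ in the SOR-additive method for the 2-cyclic form (Thm 4.1). Their optimum gives $1-\rho(H)\sim4\lambda_1$ as $\lambda_1\to0$, only four times the corresponding quantity for the Jacobi method.

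This leaves open how much can be gained from more sweeps, more colours, variable factors or different orderings. Worst-case estimates for SOR in fixed and random orderings are given in [8], [9], and the mean over all Gauss-Seidel orderings is studied in [13]. A limit on the possible gain must instead hold for every matrix. For one sweep, Kahan's inequality $\rho\ge|\omega-1|$ (see [14]) is such a limit, but it does not survive averaging. We know of no earlier sharp limit for (1.3).

Throughout, for $0\le q<1$, we write

$$\psi=\arccos q,\qquad \alpha=1-\frac\psi\pi\in\Big[\frac12,1\Big),\qquad g=\frac{1-q}2=\sin^2\frac\psi2=\cos^2\frac{\alpha\pi}2. \tag{1.4}$$

In Section 2 we show that $\|H\|_A\le q$ forces $\lambda_j\ge\frac18(1-q)(j/n)^\alpha$ for every SOR multisplitting. In Section 3 we solve the extremal problem for $\lambda_1$ exactly, for forward and backward sweeps of one colouring with an even number of colours. The extremal method turns out to be the SOR-additive one. For two colours, the optimum of [6] cannot be lowered by more than $O(\lambda_1^2)$. For many colours, the gain over SSOR is unbounded. Finally, in Section 4 we show that the exponent $\alpha$ is replaced by 1 if the sweeps may use different $c$-colourings, $n$ is unrestricted and $0<q<1$.

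## 2 Lower Bounds for Arbitrary Orderings

Put

$$N_k=\tfrac12A^{1/2}C_kA^{1/2},\qquad\text{so that}\qquad A^{1/2}HA^{-1/2}=I-2\sum_{k=1}^p a_kN_k. \tag{2.1}$$

Inequalities between symmetric matrices are meant in the sense of quadratic forms. The first lemma is the usual energy estimate for P-regular splittings (cf. [6], [7]).

**Lemma 2.1**

*Each $N_k$ satisfies $N_k^TN_k\le\frac12(N_k+N_k^T)$, or equivalently $\|I-2N_k\|_2\le1$. If $\|H\|_A\le q$, then $\sum_k a_k\,y^TN_ky\ge g$ for every real unit vector $y$.*

**Proof**

For nonsingular $\Omega$ we have $C^{-1}=\Omega^{-1}-L$, and hence

$$C+C^T-C^TAC=C^T(2\Omega^{-1}-I)C\ge0. \tag{2.2}$$

By continuity, the left side is nonnegative definite for singular $\Omega$ too. Multiplying by $A^{1/2}$ on both sides gives the first assertion. The second follows from (2.1). □

Sweeps in different orderings have no common triangular form. We therefore need an inequality that is written in the eigenbasis of $A$ and can be averaged. Let $v_l$, $l=1(1)n$, be orthonormal eigenvectors belonging to $\lambda_l$, and set

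$$u_l=\frac1{\lambda_l},\qquad x_l=\sum_{k=1}^p a_k\,v_l^TN_kv_l\in[0,1],\qquad z_l=u_l\Big(x_l+\mathrm i\sqrt{x_l(1-x_l)}\Big). \tag{2.3}$$

**Lemma 2.2**

*For $\tau>0$ let $h_\tau(z)=\operatorname{Re}z-\tau\log|1+z/\tau|$. Every SOR multisplitting satisfies*

$$\sum_{l=1}^n h_\tau(z_l)\le n\,h_\tau(1). \tag{2.4}$$

**Proof**

Fix one sweep, drop its index, and put $\xi_l=v_l^TNv_l$. The matrix $X=NA^{-1}$ is similar to $\frac12C$, which is triangular in its own ordering. So the eigenvalues of $X$ are the numbers $\omega_i/2\in[0,1]$. Since $Xv_l=u_lNv_l$, taking the trace gives

$$\sum_l u_l\xi_l=\sum_i\frac{\omega_i}2. \tag{2.5}$$

By Lemma 2.1, $\|Nv_l\|_2^2\le\xi_l$. Hadamard's determinant inequality in the basis $v_l$ now yields

$$\prod_i\Big(1+\frac{\omega_i}{2\tau}\Big)=\det\Big(I+\frac X\tau\Big)\le\prod_l\Big\|v_l+\frac{u_l}\tau Nv_l\Big\|_2\le\prod_l\Big[1+\xi_l\Big(\frac{2u_l}\tau+\frac{u_l^2}{\tau^2}\Big)\Big]^{1/2}. \tag{2.6}$$

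Define

$$F_l(\xi)=u_l\xi-\frac\tau2\log\Big[1+\xi\Big(\frac{2u_l}\tau+\frac{u_l^2}{\tau^2}\Big)\Big].$$

As $h_\tau$ increases on $[0,1]$, (2.5) and (2.6) imply

$$\sum_lF_l(\xi_l)\le\sum_ih_\tau(\omega_i/2)\le n\,h_\tau(1).$$

The functions $F_l$ are convex and do not depend on the sweep. Averaging with the weights $a_k$ therefore gives $\sum_lF_l(x_l)\le nh_\tau(1)$. Finally $F_l(x_l)=h_\tau(z_l)$, because $\operatorname{Re}z_l=u_lx_l$ and $|z_l|^2=u_l^2x_l$. □

**Theorem 2.1**

*If an SOR multisplitting of $A$ satisfies $\|H\|_A\le q<1$, then*

$$\lambda_j\ge\frac{1-q}8\Big(\frac jn\Big)^{\alpha},\qquad j=1(1)n. \tag{2.7}$$

**Proof**

By Lemma 2.1, $x_l\ge g$. In view of (1.4) we may write $x_l=\cos^2\varphi_l$ with $0\le\varphi_l\le\alpha\pi/2$, and then $z_l=u_l\cos\varphi_l\,e^{\mathrm i\varphi_l}$. Fix $j$ and put

$$\sigma=\frac1\alpha-1\in(0,1],\qquad s=\frac{u_j\sqrt g}4,\qquad \Psi(z)=\int_0^z\Big(\frac w{w+s}\Big)^\sigma dw\quad(\operatorname{Re}z>0),$$

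where the principal branch is used and the path is a straight segment.

There is a probability measure $\nu$ on $(0,s]$ such that

$$\Big(\frac w{w+s}\Big)^\sigma=\int\frac w{w+\tau}\,d\nu(\tau),\qquad\operatorname{Re}w>0.$$

For $\sigma=1$ it is the unit mass at $s$. For $\sigma<1$ it has density $\frac{\sin\pi\sigma}\pi\tau^{\sigma-1}(s-\tau)^{-\sigma}$, by Euler's integral for ${}_2F_1(1,\sigma;1;-s/w)=(1+s/w)^{-\sigma}$. Integrating in $w$, we get $\operatorname{Re}\Psi(z)=\int h_\tau(z)\,d\nu(\tau)$. Thus (2.4) gives

$$\sum_{l=1}^n\operatorname{Re}\Psi(z_l)\le n\Psi(1)\le ns^{-\sigma}. \tag{2.8}$$

To estimate the left side, let $\varphi=\varphi_l$, substitute $w=sye^{\mathrm i\varphi}$, and put $\gamma(y)=\arg(1+ye^{\mathrm i\varphi})\in[0,\varphi]$. Then

$$\operatorname{Re}\Psi(z_l)=s\int_0^{|z_l|/s}\Big(\frac y{|1+ye^{\mathrm i\varphi}|}\Big)^\sigma\cos\big(\varphi+\sigma(\varphi-\gamma(y))\big)\,dy. \tag{2.9}$$

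The argument of the cosine lies in $[0,\varphi/\alpha]\subset[0,\pi/2]$. Hence the integrand is nonnegative, and so is every term on the left of (2.8).

For $y\ge1$ we have $\gamma(y)\ge\varphi/2$, so the argument is at most $\frac12(\varphi+\varphi/\alpha)$. By concavity of the cosine on $[0,\pi/2]$, the cosine in (2.9) is then at least $\frac12\cos\varphi\ge\frac12\sqrt g$. The other factor is at least $y/(1+y)$. If $l\le j$, then $|z_l|\ge u_j\sqrt g=4s$, and consequently

$$\operatorname{Re}\Psi(z_l)\ge\frac{s\sqrt g}2\int_1^4\frac{y\,dy}{1+y}=\frac{s\sqrt g}2\Big(3-\log\frac52\Big)>s\sqrt g.$$

Now (2.8) yields $js\sqrt g\le ns^{-\sigma}$, that is, $s\le\big(n/(j\sqrt g)\big)^\alpha$. Therefore

$$u_j=\frac{4s}{\sqrt g}\le4\Big(\frac nj\Big)^\alpha g^{-(1+\alpha)/2}\le\frac4g\Big(\frac nj\Big)^\alpha,$$

which is (2.7). □

**Remark**

Comparing the two parts of a triangular operator through determinants is an idea from the theory of Volterra operators, due to Matsaev (see [5]). Harmonic test functions adapted to a sector are familiar from the theory of conjugate functions (cf. [10]). What permits arbitrary orderings here is the convexity in Lemma 2.2.

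## 3 Optimum Forward-Backward Multisplittings

Let $c=2r$ be even. Put $t_k=(2k\pi+\psi)/c\in(0,\pi)$, $k=0(1)r-1$, and

$$f(z)=\prod_{k=0}^{r-1}(z^2-2z\cos t_k+1)=\sum_{k=0}^cf_kz^k. \tag{3.1}$$

Then $f_0=1$ and $f_k=f_{c-k}$, and the zeros $e^{\pm\mathrm it_k}$ of $f$ are distinct. Define

$$\Lambda_c(q)=\frac{f(1)}2=\frac12\prod_{k=0}^{r-1}4\sin^2\frac{2k\pi+\psi}{2c}. \tag{3.2}$$

The identity $\prod_{k=0}^{r-1}2\sin(t+k\pi/r)=2\sin rt$ gives

$$f(1)f(-1)=\prod_k4\sin^2t_k=4g. \tag{3.3}$$

We shall also use

$$f(e^{\mathrm it})=e^{\mathrm irt}\chi(t),\qquad\chi(t)=\prod_{k=0}^{r-1}(2\cos t-2\cos t_k). \tag{3.4}$$

The next lemma rests on an interpolation formula of the kind introduced by M. Riesz [11]. Its limiting case $\psi\to0$ yields Fejér's bound for nonnegative cosine polynomials [4].

**Lemma 3.1**

*Let $R$ be a real polynomial of degree less than $c$ such that $\operatorname{Re}\big(e^{-\mathrm i\psi/2}R(z)\big)\ge0$ for $|z|=1$. Then $R(-1)\le\frac12f(-1)R(0)$.*

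**Proof**

Since $\chi(0)>0$ and the $t_k$ are simple zeros, $\chi'(t_k)$ has sign $(-1)^{k+1}$. Also $rt_k=k\pi+\psi/2$. Differentiating (3.4), we find for $\zeta_k=e^{\mathrm it_k}$ that

$$\zeta_kf'(\zeta_k)=\mathrm ie^{\mathrm i\psi/2}|\chi'(t_k)|.$$

Evaluate the expansion $R(z)/f(z)=\sum_{f(\zeta)=0}R(\zeta)/\big(f'(\zeta)(z-\zeta)\big)$ at $z=-1$ and at $z=0$, and combine conjugate terms. The result is

$$\frac{2R(-1)}{f(-1)}-R(0)=\sum_{f(\zeta)=0}\frac{R(\zeta)}{\zeta f'(\zeta)}\,\frac{1-\zeta}{1+\zeta}=-2\sum_{k=0}^{r-1}\frac{\tan(t_k/2)}{|\chi'(t_k)|}\operatorname{Re}\big(e^{-\mathrm i\psi/2}R(\zeta_k)\big)\le0.$$

As $f(-1)>0$, the lemma follows. □

**Theorem 3.1**

*Let $A$, of any order, have a $c$-colouring with $c$ even. If an SOR multisplitting consists of forward and backward sweeps for this colouring and $\|H\|_A\le q<1$, then*

$$\lambda_1\ge\Lambda_c(q). \tag{3.5}$$

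**Proof**

Replace each backward $C_k$ by the forward sweep matrix $C_k^T$. This transposes $N_k$, so it changes neither $\|I-2N_k\|_2$ nor the symmetric part of $N_k$. After the replacement put

$$Z=\tfrac12\sum_ka_kC_k,\qquad N=A^{1/2}ZA^{1/2}.$$

By Lemma 2.1, $\|I-2N\|_2\le1$ and $\frac12(N+N^T)\ge gI$.

For a complex unit vector $y$, the number $w=y^*Ny$ thus satisfies $|w|^2\le\operatorname{Re}w$ and $\operatorname{Re}w\ge g$. Hence $\operatorname{Re}w/|w|\ge\sqrt g$, which means $|\arg w|\le(\pi-\psi)/2$. Since $Z$ is congruent to $N$,

$$\operatorname{Re}\big(e^{-\mathrm i\psi/2}y^*Zy\big)\ge0,\qquad y\in\mathbb C^n. \tag{3.6}$$

With respect to the colouring, $Z=(Z_{ij})$ is block lower triangular. Its diagonal blocks are diagonal matrices with entries in $[0,1]$. Partition the eigenvector $v_1$ into blocks $v^{(i)}$, $i=1(1)c$, and define

$$R(z)=\sum_{i\ge j}\big(v^{(i)}\big)^TZ_{ij}v^{(j)}(-z)^{i-j}.$$

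For $|z|=1$ we have $R(z)=y^*Zy$ with $y^{(j)}=(-z)^{-j}v^{(j)}$. So Lemma 3.1 applies, by (3.6). Moreover $R(0)\le1$ and $R(-1)=v_1^TNv_1/\lambda_1\ge g/\lambda_1$. Using (3.3), we obtain

$$\frac g{\lambda_1}\le\frac{f(-1)}2=\frac g{\Lambda_c(q)}.\qquad\square$$

To show that (3.5) is exact, let $P=(f_{i-j})$, $i,j=0(1)c-1$, with $f_k=0$ for $k<0$. This is a unit lower triangular Toeplitz matrix. Set

$$A_c(q)=\tfrac12(P+P^T). \tag{3.7}$$

Matrices such as $P$ occur in singularity theory. The relation between $P^{-1}P^T$ and the zeros of $f$ is known there and goes back to Orlik, Randell and Horocholyn (see [2], Thm 1.3). Positivity from interlacing zeros is as in [3]. We verify both facts directly.

**Theorem 3.2**

*For even $c$ and $0\le q<1$, the matrix $A_c(q)$ is a positive definite circulant with unit diagonal, and $\lambda_1=\Lambda_c(q)$. Its SOR-additive method, in the natural ordering and with $\omega=2$, has iteration matrix*

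$$H=qI.$$

**Proof**

Since $f_k=f_{c-k}$, the matrix (3.7) is circulant, with eigenvalues $\frac12f(e^{2\pi\mathrm ij/c})$. For $j=0(1)r$, exactly $j$ of the $t_k$ lie below $2\pi j/c$, and none equals it. At $t=2\pi j/c$, both factors of $f(e^{\mathrm it})$ in (3.4) therefore have sign $(-1)^j$. These eigenvalues are thus positive, and the others repeat them by conjugation.

Here $L=\frac12(I-P)$ and $C=2P^{-1}$. The forward and backward iteration matrices are

$$\mathcal L=-P^{-1}P^T\qquad\text{and}\qquad-P^{-T}P=\mathcal L^{-1}.$$

Let $f(\zeta)=0$ and $y=(\zeta^{-i})_{i=0}^{c-1}$. Then

$$(Py)_i=\zeta^{-i}\sum_{k=0}^if_k\zeta^k,\qquad(P^Ty)_i=\zeta^{-i-c}\sum_{k=i+1}^cf_k\zeta^k=-\zeta^{-c}(Py)_i.$$

Hence $\mathcal Ly=\zeta^{-c}y$, where $\zeta^c=e^{\pm\mathrm i\psi}$. The $c$ vectors $y$ form a Vandermonde basis, so $H=\frac12(\mathcal L+\mathcal L^{-1})=(\cos\psi)I$.

Finally, $\frac12f(1)=\Lambda_c(q)$ is an eigenvalue of $A_c(q)$, and by Theorem 3.1 it is the smallest. □

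**Lemma 3.2**

*For even $c$ and $0\le q<1$,*

$$\tfrac13(1-q)c^{-\alpha}\le\Lambda_c(q)\le\tfrac12(1-q)c^{-\alpha}. \tag{3.8}$$

**Proof**

Put $\beta=\psi/(2\pi)$, so that $\alpha=1-2\beta$. By (3.3), $\Lambda_c(q)=g/K(\beta)$, where

$$K(\beta)=\frac{f(-1)}2=\frac12\prod_{k=1}^r4\sin^2\frac{\pi(k-\beta)}c.$$

Consider $K$ on $[0,\frac12]$. The standard sine products give $K(0)=c$ and $K(\frac12)=1$. Furthermore,

$$0<-(\log K)''=\frac{2\pi^2}{c^2}\sum_{k=1}^r\csc^2\frac{\pi(k-\beta)}c\le\frac{2\pi^2}{c^2}\sum_{k=1}^r\csc^2\frac{(2k-1)\pi}{2c}=\pi^2.$$

The linear interpolant of $\log K$ at $0$ and $\frac12$ is $\alpha\log c$. Hence $0\le\log K-\alpha\log c\le\pi^2/32<\log\frac32$, and (3.8) follows. □

**Corollary 3.1**

*If $n/j$ is an even integer, the constant $\frac18$ in (2.7) cannot be replaced by a number greater than $\frac12$. In particular, for even $n$ and given $q$, arbitrary SOR multisplittings can lower the least attainable $\lambda_1$ of the SOR-additive method by a factor of at most 4.*

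**Proof**

Apply Theorem 3.2 and (3.8) to the direct sum of $j$ copies of $A_{n/j}(q)$, and compare with Theorem 2.1. □

**Corollary 3.2**

*Fix $a>0$. Let $q_n(a)$ be the infimum of $\|H\|_A$ over all $A$ of even order $n$ with $\lambda_1\le n^{-a}$ and all SOR multisplittings of $A$. Then*

$$\lim_{n\to\infty}q_n(a)=\begin{cases}0,&\text{if }0<a\le\frac12,\\-\cos\pi a,&\text{if }\frac12\le a\le1,\\1,&\text{if }a\ge1.\end{cases} \tag{3.9}$$

**Proof**

Always $q_n(a)\le1$, by Lemma 2.1. If $\alpha(q)\ge a$, the matrix $A_n(q)$ shows that $q_n(a)\le q$. If $\alpha(q)<a$, Theorem 2.1 shows that $q_n(a)\ge q$ for large $n$. It remains to note that $\alpha$ increases with $q$ and $q=-\cos\pi\alpha$. □

**Corollary 3.3**

*For even $n$, the matrix $A_n(0)$ has condition number at least $2\sqrt n$, and the SOR-additive method with $\omega=2$ solves (1.1) in one step. For every ordering and every scalar $\omega\in(0,2)$, the SSOR iteration matrix of $A_n(0)$ has spectral radius at least $1-3n^{-1/4}$.*

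**Proof**

We have $H=0$, $\lambda_1\le1/(2\sqrt n)$ and $\lambda_n\ge1$, which gives the first two claims.

Let $\mathcal L_\omega=I-CA$ be an SOR iteration matrix and put $\delta=2/\omega-1$. The symmetric part of $C^{-1}$ is $\frac12(\delta I+A)$, so $\|C\|_2\le2/(\delta+\lambda_1)$. By (2.2),

$$\frac{\|\mathcal L_\omega v_1\|_A^2}{\|v_1\|_A^2}=1-\delta\lambda_1\|Cv_1\|_2^2\ge\Big(\frac{\delta-\lambda_1}{\delta+\lambda_1}\Big)^2.$$

Kahan's inequality gives $\|\mathcal L_\omega\|_A\ge|1-\delta|/(1+\delta)$. Using the first bound for $\delta\ge\sqrt{\lambda_1}$ and the second otherwise, we get

$$\|\mathcal L_\omega\|_A\ge\frac{1-\sqrt{\lambda_1}}{1+\sqrt{\lambda_1}}.$$

The SSOR matrix is the product of $\mathcal L_\omega$ and its adjoint in the energy inner product. Its spectral radius is therefore $\|\mathcal L_\omega\|_A^2\ge1-4\sqrt{\lambda_1}\ge1-3n^{-1/4}$. □

**Remarks**

(i) For $c=2$ we have $\Lambda_2(q)=1-\cos(\psi/2)$. So every multisplitting of red-black and black-red sweeps satisfies

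$$\|H\|_A\ge2(1-\lambda_1)^2-1=1-4\lambda_1+2\lambda_1^2.$$

Expanding the optimum of [6] (formula (4.17) there) gives $\rho(H)\le1-4\lambda_1+14\lambda_1^2+O(\lambda_1^3)$. Thus the additional sweeps and diagonals allowed in Thm 2.5 of [6] can improve on that optimum by at most $12\lambda_1^2+O(\lambda_1^3)$.

(ii) The $m$-step additive preconditioner $M_m$ of [1], [6] satisfies $M_m^{-1}A=I-H^m$. For $A_c(q)$ this equals $(1-q^m)I$, while $\lambda_1\to0$ as $q\to1$. Hence a small $\lambda_1$ alone does not force $M_m^{-1}A$ to be ill-conditioned.

(iii) For odd $c$, one may add an empty class and use Theorem 3.1 with $c+1$. We do not determine the exact constant for odd $c$, or for arbitrary orderings. No sparsity is claimed for the matrices $A_c(q)$.

## 4 Multisplittings with Different Colourings

Theorem 2.1 might suggest that a bound of order $c^{-\alpha}$ holds whenever each sweep uses at most $c$ colours. This is false, even for 2-cyclic Stieltjes matrices.

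**Theorem 4.1**

*(i) If each sweep of an SOR multisplitting is a forward sweep for some $c$-colouring, which may depend on the sweep, then $\|H\|_A\ge1-2c\lambda_1$.*

*(ii) For every even $c\ge4$ and every $\lambda\in(0,1)$ there are a 2-cyclic Stieltjes matrix $A$ with $\lambda_1=\lambda$ and a symmetric multisplitting as in (i) such that*

$$\rho(H)=\|H\|_A\le\frac1{1+c\lambda}. \tag{4.1}$$

**Proof**

(i) By Lemma 2.1, $y\mapsto(\frac12y^TC_ky)^{1/2}$ is a seminorm. On vectors supported in one class of the $k$-th colouring it is at most $\|y\|_2$. Splitting $v_1$ into these classes and using the triangle and Cauchy-Schwarz inequalities gives $\frac12v_1^TC_kv_1\le c$. Hence $v_1^TN_kv_1\le c\lambda_1$, and (2.1) proves the claim.

(ii) Put $\mu=1-\lambda$. Index the unknowns by the torus $\mathbb Z_c^d$, let $T_i$ be the unit shift in direction $i$, and take

$$A=I-J,\qquad J=\frac\mu{2d}\sum_{i=1}^d(T_i+T_i^{-1}). \tag{4.2}$$

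This is a Stieltjes matrix with $\lambda_1=\lambda$, and it is 2-cyclic because $c$ is even.

For $\varepsilon\in\{\pm1\}^d$ and $e\in\mathbb Z_c$, give the point $x$ the colour $\varepsilon\cdot x+e \bmod c$, taken in $\{0,\dots,c-1\}$. This family of $c\,2^d$ colourings is closed under reversal. We use the corresponding sweeps with $\Omega=2I$, with equal weights of total $a\in(0,1)$. The remaining weight $1-a$ goes to a sweep with $\Omega=0$.

Fix $\varepsilon$ and $e$. Let $E_j$ be the coordinate projection onto colour $j$, and put $U=\frac\mu d\sum_iT_i^{\varepsilon_i}$. Then $J=\frac12(U+U^T)$ and $UE_j=E_{j+1}U$, with indices modulo $c$. Consequently

$$2L=V+W,\qquad V=U(I-E_{c-1}),\qquad W=U^TE_0.$$

Here $VW=WV=W^2=V^c=0$ and $V^k=U^k(E_0+\dots+E_{c-1-k})$ for $k<c$. Therefore

$$\tfrac12C=(I-2L)^{-1}=\sum_{k=0}^{c-1}V^k+W.$$

The mean of each $E_j$ over $e$ is $I/c$. So the mean of $\frac12C$ over $e$ is

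$$\sum_{k=0}^{c-1}\Big(1-\frac kc\Big)U^k+\frac1cU^T. \tag{4.3}$$

The matrices (4.2) and (4.3) are all diagonalized by the characters of $\mathbb Z_c^d$. Fix a character, and let $w\in[-\mu,\mu]$ be its eigenvalue for $J$. Its eigenvalue for $U$ has modulus at most 1 and is of the form

$$u=w+\mathrm i\frac\mu d\sum_i\varepsilon_i\sin\theta_i,$$

with angles $\theta_i$ independent of $\varepsilon$. The mean of $|u-w|^2$ over $\varepsilon$ is thus at most $1/d$. Its eigenvalue for (4.3) is $Q(u)=\sum_{k=0}^{c-1}(1-k/c)u^k+\bar u/c$, and $Q$ is Lipschitz on the unit disc with a constant depending only on $c$. Uniformly over all characters, the eigenvalue of $H$ is therefore

$$1-2a\,S(w)+O(d^{-1/2}),\qquad S(w)=(1-w)Q(w)=1-\frac1c\Big(w^2+\sum_{k=2}^cw^k\Big). \tag{4.4}$$

For $|w|\le\mu$ we have $S(\mu)\le S(w)\le1$, the upper bound because $\sum_{k=2}^cw^k=w^2(1-w^{c-1})/(1-w)\ge0$. Put $y=c\lambda$. From $\mu^k\le e^{-k\lambda}$ and $e^{-y}\ge(2-y)/(2+y)$ we obtain

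$$S(\mu)\ge1-\frac1c\sum_{k=1}^c\mu^k>1-\frac{1-e^{-y}}y\ge\frac y{2+y}.$$

Choose $a=1/(1+S(\mu))$. Then

$$|1-2aS(w)|\le\frac{1-S(\mu)}{1+S(\mu)}<\frac1{1+y}.$$

The last inequality is strict and does not involve $d$, so (4.4) gives (4.1) for all sufficiently large $d$. □

**Corollary 4.1**

*Let $0<q<1$, and let $c\ge4$ be even with $c>(1-q)/q$. Consider matrices of all orders that admit a multisplitting as in Theorem 4.1(i) with $\|H\|_A\le q$. The infimum of $\lambda_1$ over these matrices lies between $(1-q)/(2c)$ and $(1-q)/(qc)$.*

**Proof**

Use part (i) of Theorem 4.1, and part (ii) with $\lambda=(1-q)/(qc)$. □

## References

[1] L.M. Adams and E.G. Ong, Additive Polynomial Preconditioners for Parallel Computers, *Parallel Computing*, **9**, (1988/89), 333–345.

[2] S. Balnojan and C. Hertling, Conjectures on Spectral Numbers for Upper Triangular Matrices and for Singularities, arXiv:1712.00388, (2017).

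[3] F. Beukers and G. Heckman, Monodromy for the Hypergeometric Function ${}_nF_{n-1}$, *Invent. Math.*, **95**, (1989), 325–354.

[4] L. Fejér, Über trigonometrische Polynome, *J. Reine Angew. Math.*, **146**, (1916), 53–82.

[5] I.C. Gohberg and M.G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., Providence, RI, 1970.

[6] A. Hadjidimos and A.K. Yeyios, On Multisplitting Methods and m-Step Preconditioners for Parallel and Vector Machines, Technical Report CSD-TR-92-060, Purdue University, 1992.

[7] D.P. O'Leary and R.E. White, Multisplittings of Matrices and Parallel Solution of Linear Systems, *SIAM J. Alg. Disc. Meth.*, **6**, (1985), 630–640.

[8] P. Oswald, On the Convergence Rate of SOR: A Worst Case Estimate, *Computing*, **52**, (1994), 245–255.

[9] P. Oswald and W. Zhou, Random Reordering in SOR-Type Methods, *Numer. Math.*, **135**, (2017), 1207–1220.

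[10] S.K. Pichorides, On the Best Values of the Constants in the Theorems of M. Riesz, Zygmund and Kolmogorov, *Studia Math.*, **44**, (1972), 165–179.

[11] M. Riesz, Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome, *Jahresber. Deutsch. Math.-Verein.*, **23**, (1914), 354–368.

[12] V. Ruggiero and E. Galligani, An Iterative Method for Large Sparse Linear Systems on a Vector Computer, *Comp. Math. Appl.*, **20**, (1990), 25–28.

[13] R. Sun, Z.-Q. Luo and Y. Ye, On the Efficiency of Random Permutation for ADMM and Coordinate Descent, *Math. Oper. Res.*, **45**, (2020), 233–271.

[14] D.M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
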